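# On sums of maximal monotone operators in the absence of regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which operators on $\mathbb R^n$ are sums of two maximal monotone operators. Besides the maximal monotone ones, these are exactly the monotone operators with three properties: the graph is an $F_\sigma$ set, it contains the segment between any two of its points for which the monotonicity inequality is an equality, and all values are invariant under translation along one line. In reflexive Banach spaces we characterize the sums, by means of convex functions, after one dimension is added to the space. In separable infinite dimensional Banach spaces no line is needed: every compact monotone graph with the above segment property is a sum of two maximal monotone operators.

**Keywords** maximal monotone operator · sum theorem · Fitzpatrick function · Fenchel duality

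**Mathematics Subject Classification** 47H05 · 90C25 · 90C46

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and pairing $\langle x^*,x\rangle$. We identify an operator $M:E\rightrightarrows E^*$ with its graph in $E\times E^*$ and put $\operatorname{dom}(M)=\{x:M(x)\ne\emptyset\}$. It is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in M$, and *maximal monotone* if, in addition, it has no proper monotone extension. Subdifferentials of proper, convex and lower semicontinuous functions are maximal monotone (see [13]). In particular, so is the normal cone operator $N_D$ of a nonempty closed convex set $D$. Sums are defined by $(A+B)(x)=A(x)+B(x)$.

A sum of subdifferentials records where Fenchel duality holds. If $x$ minimizes $f+g-\langle x^*,\cdot\rangle$ with finite value, then $x^*\in\partial f(x)+\partial g(x)$ exactly when

$$(f+g)^*(x^*)=f^*(x^*-y^*)+g^*(y^*)\quad\text{for some }y^*\in E^*.$$

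Simons [13] calls the pair $f,g$ *totally Fenchel unstable* if this formula holds for $x^*=0$ and for no other $x^*$. In his example in $\ell_2$, the graph of $\partial f+\partial g$ is the single point $(0,0)$. Boţ and Löhne [4], and also Zălinescu [16], showed that no totally Fenchel unstable pair exists in $\mathbb R^n$. The reason is that the failure of the relative interior condition produces a direction along which duality propagates. One may ask whether this direction is the only trace that a failed regularity condition leaves on the sum.

The sum theorem of Rockafellar [11] and its refinements (see [13]) give conditions under which $A+B$ is maximal monotone in a reflexive space. Without reflexivity Rockafellar's condition is not sufficient [15, 3]. Less is known about $A+B$ when nothing is assumed. Passty's work [9] implies that its set of zeros is convex. Bauschke, Boţ, Hare and Moursi showed that this set need not be closed in $\ell_2$, and asked whether the same can happen in finite dimensions [1, Remark 3.12]. For other operations the relevant class is that of *representable* operators. Martínez-Legaz and Svaiter [8] identified them in $\mathbb R^n$ with the intersections of maximal monotone operators. García and Lassonde [6] proved that lower limits and variational sums of maximal monotone operators in reflexive spaces are representable. Representable operators have closed graphs, whereas sums need not. This leaves the following question.

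**Problem** *Which operators are sums of two maximal monotone operators?*

We say that $M$ has the *segment property* if it contains the segment joining $(x,x^*),(y,y^*)\in M$ whenever $\langle x^*-y^*,x-y\rangle=0$. In $\mathbb R^n$ the complete answer is as follows (Theorem 3):

*A nonempty operator $M$ on $\mathbb R^n$ which is not maximal monotone is a sum of two maximal monotone operators if and only if it is a monotone $F_\sigma$ set with the segment property and, for some $a\ne0$, satisfies $M(x)+\mathbb Ra=M(x)$ for all $x$.*

Thus, apart from the elementary conditions, the direction behind the theorem of Boţ and Löhne is the only restriction. It follows that in $\mathbb R^n$ every finite sum is a sum of two terms. We also obtain all possible sets of zeros, which answers the question from [1].

The result is derived from a theorem valid in every reflexive space (Theorem 2). It characterizes the compositions $L^*AL$ of a maximal monotone $A$ with a bounded linear $L$, and shows that they are exactly the operators which become sums after one dimension is added. Finally, we show that Simons' one-point graph is an instance of a general phenomenon. In a separable infinite dimensional Banach space, a compact graph is a sum exactly when it is monotone and has the segment property (Theorem 4).

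## 2 The results

Put $Z=E\times E^*$, with the norm $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$. Topological notions refer to this norm unless stated otherwise. For $z=(x,x^*)$ and $w=(y,y^*)$ let

$$q(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,y\rangle+\langle y^*,x\rangle .$$

Then $q(z-w)=q(z)-[z,w]+q(w)$, and every convex combination satisfies

$$\sum_i\lambda_iq(z_i)-q\Big(\sum_i\lambda_iz_i\Big)=\frac12\sum_{i,j}\lambda_i\lambda_j\,q(z_i-z_j).\tag{1}$$

A set is *neutral* if $q(z-w)=0$ for any two of its points. By polarization, $q$ then vanishes on the span of the differences, so the convex hull is neutral too. By induction on the number of points, a set with the segment property contains the convex hull of each of its neutral subsets.

For a nonempty monotone $G\subseteq Z$ define the *margin* and the *Fitzpatrick function* [5] by

$$m_G(z)=\inf_{w\in G}q(z-w),\qquad \varphi_G(z)=q(z)-m_G(z)=\sup_{w\in G}\{[z,w]-q(w)\}.$$

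If $G$ is maximal monotone, then $\varphi_G\ge q$, with equality exactly on $G$. Since margins add under products, finite products of maximal monotone operators are maximal monotone.

When $E$ is reflexive we also use

$$\psi_G(z)=\sup_{w\in Z}\{[z,w]-\varphi_G(w)\},\qquad \widehat G=\{z:\psi_G(z)\le q(z)\}.$$

The function $\psi_G$ is the supremum of the continuous affine functions that are at most $q$ on $G$. In particular $\varphi_G\le\psi_G$. Directly from the definitions,

$$q(z-w)\ge m_G(w)\qquad\text{for all }z\in\widehat G,\ w\in Z.\tag{2}$$

We need the explicit maximal monotone extension found by Bauschke and Wang [2, Fact 5.6 and Theorem 5.7].

**Theorem 1** *Let $E$ be reflexive, let $G\subseteq Z$ be nonempty and monotone, and put*

$$k(z)=\min_{u\in Z}\Big\{\tfrac12\varphi_G(z+u)+\tfrac12\psi_G(z-u)+\tfrac12\|u\|^2\Big\}.$$

*Then $\{z:k(z)=q(z)\}$ is a maximal monotone operator containing $G$.*

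This extension has the following strictness property.

**Proposition 1** *Let $E$ be reflexive and let $G\subseteq Z$ be nonempty and monotone. There is a maximal monotone $T\supseteq G$ such that $m_G(z)>0$ for all $z\in T\setminus\widehat G$.*

*Proof* Take the extension $T$ from Theorem 1. Let $z\in T$ satisfy $m_G(z)\le0$, that is, $\varphi_G(z)\ge q(z)$. Let $u$ attain the minimum defining $k(z)$. As $\psi_G\ge\varphi_G$ and $\varphi_G$ is convex,

$$q(z)=k(z)\ge\varphi_G(z)+\tfrac12\|u\|^2\ge q(z)+\tfrac12\|u\|^2.$$

Hence $u=0$, and $\psi_G(z)=2q(z)-\varphi_G(z)\le q(z)$. □

Recall that an operator is representable if it is the set where some convex lower semicontinuous majorant of $q$ equals $q$. We allow the majorant to depend on one real parameter.

**Definition** A set $M\subseteq Z$ is *$\sigma$-representable* if there is a convex lower semicontinuous function $F:Z\times\mathbb R\to\mathbb R\cup\{+\infty\}$ such that

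$$F(z,s)\ge q(z)\ \text{ for all }(z,s),\qquad M=\{z:F(z,s)=q(z)\text{ for some }s\in\mathbb R\}.\tag{3}$$

The next proposition collects the necessary conditions. Its first part uses the partial infimal convolution of Penot [10] and Simons and Zălinescu [14], with a bound on the multiplier as the parameter. The segment property is in the spirit of Passty's argument (see [1, Theorem 3.3]).

**Proposition 2** *Let $E$ be a Banach space.*

(a) *If $L:E\to Y$ is a bounded linear map into a Banach space and $A$ is maximal monotone on $Y$, then $L^*AL$ is $\sigma$-representable. So is every finite sum of maximal monotone operators on $E$.*

(b) *Every $\sigma$-representable set is a monotone $F_\sigma$ set with the segment property.*

*Proof* (a) With $\min\emptyset=+\infty$, put

$$F(x,x^*,s)=\min\{\varphi_A(Lx,y^*):L^*y^*=x^*,\ \|y^*\|\le s\}.$$

This function is convex. The balls of $Y^*$ are weak\* compact, $L^*$ is weak\* continuous, and $\varphi_A$ is lower semicontinuous for the norm × weak\* topology. Therefore the minimum is attained and $F$ is lower semicontinuous. If $L^*y^*=x^*$, then $\varphi_A(Lx,y^*)\ge\langle x^*,x\rangle$, with equality exactly when $y^*\in A(Lx)$. This gives (3). For a sum, take $A=A_1\times\dots\times A_p$ and $Lx=(x,\dots,x)$.

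(b) Suppose $F(z_i,s_i)=q(z_i)$ for $i=0,1$. For $0<\lambda<1$ let $(z_\lambda,s_\lambda)=(1-\lambda)(z_0,s_0)+\lambda(z_1,s_1)$. By convexity and (1),

$$q(z_\lambda)\le F(z_\lambda,s_\lambda)\le q(z_\lambda)+\lambda(1-\lambda)q(z_0-z_1).$$

This yields both monotonicity and the segment property. Moreover, $M$ is the union over $j\in\mathbb N$ of the closed sets $\{z:F(z,s)\le q(z)\text{ for some }|s|\le j\}$. □

In finite dimensions part (b) can be reversed. This is an analogue of Klee's description of convex $F_\sigma$ sets as projections of closed convex sets [7].

**Proposition 3** *If $\dim E=n<\infty$, every nonempty monotone $F_\sigma$ set $M\subseteq Z$ with the segment property is $\sigma$-representable.*

*Proof* Write $M=\bigcup_{j\ge1}K_j$ with $K_j$ compact. For $z\in M$ let $\omega(z)=\|z\|^3+\min\{j:z\in K_j\}$. Let $F$ be the function whose epigraph is the closed convex hull of

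$$\{(z,\omega(z),r):z\in M,\ r\ge q(z)\}.$$

By (1), monotonicity and the continuity of $q$, we have $F(z,s)\ge q(z)$ everywhere. Also $F(z,\omega(z))=q(z)$ for $z\in M$.

Now suppose $F(z,s)=q(z)$. By Carathéodory's theorem there are convex coefficients $\lambda_i^k$ and points $z_i^k\in M$, $1\le i\le 2n+3$, such that, as $k\to\infty$,

$$\sum_i\lambda_i^kz_i^k\to z,\qquad \sum_i\lambda_i^k\omega(z_i^k)\to s,\qquad \limsup_k\sum_i\lambda_i^kq(z_i^k)\le q(z).$$

Passing to a subsequence, assume $\lambda_i^k\to\lambda_i$ for each $i$. If $\lambda_i>0$, then $\omega(z_i^k)$ is bounded. The points $z_i^k$ then stay in a compact subset of $M$, and we may assume $z_i^k\to z_i\in M$. If $\lambda_i=0$, the boundedness of $\lambda_i^k\|z_i^k\|^3$ gives $\lambda_i^k\|z_i^k\|\to0$ and $\lambda_i^k\|z_i^k\|^2\to0$. Summing over the indices with $\lambda_i>0$, we obtain

$$z=\sum\lambda_iz_i,\qquad \sum\lambda_iq(z_i)\le q(z).$$

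By (1), these $z_i$ form a neutral subset of $M$. Hence $z\in M$. □

We come to the central construction. A point $((x,t),(x^*,s))$ of $(E\times\mathbb R)\times(E^*\times\mathbb R)$ will be written $(z,t,s)$, where $z=(x,x^*)$. The duality product on this space is $Q(z,t,s)=q(z)+ts$.

**Proposition 4** *Let $E$ be reflexive and let $M\subseteq Z$ be $\sigma$-representable. There is a maximal monotone operator $A$ on $E\times\mathbb R$ such that*

$$M=\{z:(z,0,s)\in A\text{ for some }s\in\mathbb R\}.\tag{4}$$

*Proof* If $M=\emptyset$, take $A=N_{E\times\{1\}}$. Otherwise choose $F$ as in (3). Replacing $F(z,s)$ by $\min\{F(z,r):|r|\le-s\}$ preserves convexity, lower semicontinuity and (3). We may therefore assume that $F$ is nondecreasing in $s$ and equals $+\infty$ for $s>0$.

Apply Proposition 1 to $M$. We get a maximal monotone $T\supseteq M$ with $m_M>0$ on $T\setminus\widehat M$. Define

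$$\begin{aligned}
G_0&=\{(w,0,r):F(w,r)=q(w)\},\\
G_1&=\{(v,e^s,s):v\in T\setminus\widehat M,\ \ s\le-\|v\|^3,\ \ |s|e^s\le m_M(v)\}.
\end{aligned}$$

For each $v\in T\setminus\widehat M$, the point $(v,e^s,s)$ belongs to $G_1$ for all sufficiently negative $s$.

The set $G_0$ is monotone because $M$ is. The set $G_1$ is monotone because $T$ is monotone and the exponential function is increasing. If $(w,0,r)\in G_0$ and $(v,e^s,s)\in G_1$, then $r\le0$, so

$$q(v-w)+e^s(s-r)\ge m_M(v)-|s|e^s\ge0.$$

Thus $G=G_0\cup G_1$ is monotone. Apply Proposition 1 a second time, now in $E\times\mathbb R$. We get a maximal monotone $A\supseteq G$ with $m_G>0$ on $A\setminus\widehat G$.

The inclusion "$\subseteq$" in (4) follows from $G_0\subseteq A$. For the other inclusion fix $(z,0,r)\in A$.

*Step 1: $z\in\widehat M$.* Comparison with $G_0$ gives $m_M(z)\ge0$. By (2), $q(v-z)\ge0$ for every $v\in\widehat M$. For $v\in T\setminus\widehat M$, comparison with $G_1$ gives

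$$q(v-z)+e^s(s-r)\ge0\quad\text{for all sufficiently negative }s.\tag{5}$$

Letting $s\to-\infty$, we find $q(v-z)\ge0$ for these $v$ as well. Since $T$ is maximal monotone, $z\in T$. If $z\notin\widehat M$, we could take $v=z$ and $s<r$ in (5), which is impossible.

*Step 2: $\psi_G(z,0,r)\le q(z)$.* By Step 1 and (2) with $w=z$, we have $m_M(z)\le0$. Hence

$$m_G(z,0,r)\le m_{G_0}(z,0,r)=m_M(z)\le0.$$

By the choice of $A$, the point $(z,0,r)$ lies in $\widehat G$, as claimed.

*Step 3: $F(z,r)\le\psi_G(z,0,r)$.* Let $\ell(w,s)=[a,w]+\beta s+\alpha$ be a continuous affine minorant of $F$. Since $F$ is proper and nondecreasing in $s$, we have $\beta\ge0$. Fix $\varepsilon>0$. At a point $(v,e^s,s)\in G_1$,

$$\ell(v,s)+\varepsilon s-Q(v,e^s,s)\le\|a\|\,|s|^{1/3}+\alpha+|s|^{2/3}+1-\varepsilon|s|.$$

The right-hand side is a continuous function of $s\le0$ which is negative for large $|s|$. It is therefore at most $\Lambda e^s$ for some constant $\Lambda$. Consequently the continuous affine function

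$$(w,t,s)\mapsto\ell(w,s)+\varepsilon s-\Lambda t$$

is at most $Q$ on $G_1$. It is also at most $Q$ on $G_0$, where $t=0$, $s\le0$ and $\ell(w,s)\le q(w)$. Hence $\ell(z,r)+\varepsilon r\le\psi_G(z,0,r)$. The claim follows by letting $\varepsilon\to0$ and taking the supremum over $\ell$.

Steps 2 and 3 give $F(z,r)\le q(z)$, so $z\in M$. □

We can now prove the main results. Let $\iota:E\to E\times\mathbb R$ be given by $\iota x=(x,0)$. For $M\subseteq Z$ let

$$M^\sharp=\{(z,0,s):z\in M,\ s\in\mathbb R\}.$$

This is the operator $M$ placed on the hyperplane $E\times\{0\}$, with the normal line added to its values.

**Theorem 2** *Let $E$ be a reflexive Banach space and $M\subseteq E\times E^*$. The following are equivalent.*

(i) *$M$ is $\sigma$-representable.*

(ii) *$M=\iota^*A\iota$ for a maximal monotone operator $A$ on $E\times\mathbb R$.*

(iii) *$M^\sharp=A+N_{E\times\{0\}}$ for a maximal monotone operator $A$ on $E\times\mathbb R$.*

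(iv) *$M^\sharp$ is a sum of finitely many maximal monotone operators.*

(v) *$M=L^*AL$ for a bounded linear map $L$ from $E$ into a Banach space and a maximal monotone operator $A$ on that space.*

*Proof* The right-hand side of (4) is the graph of $\iota^*A\iota$, so (i)⇒(ii) is Proposition 4. The identity $A+N_{E\times\{0\}}=(\iota^*A\iota)^\sharp$ gives (ii)⇒(iii), and (iii)⇒(iv) is clear. If $M^\sharp=A_1+\dots+A_p$, then

$$M=\iota^*M^\sharp\iota=L^*(A_1\times\dots\times A_p)L,\qquad Lx=(\iota x,\dots,\iota x).$$

This proves (iv)⇒(v). Finally, (v)⇒(i) is Proposition 2(a). □

**Theorem 3** *Let $n\ge1$ and let $M\subseteq\mathbb R^n\times\mathbb R^n$ be nonempty. The following are equivalent.*

(i) *$M$ is a sum of two maximal monotone operators.*

(ii) *$M$ is a sum of finitely many maximal monotone operators.*

(iii) *$M$ is maximal monotone, or $M$ is a monotone $F_\sigma$ set with the segment property and there is $a\ne0$ such that*

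$$M(x)+\mathbb Ra=M(x)\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

*In the second case of (iii), $M=A+N_H$ with $A$ maximal monotone and $H$ a hyperplane orthogonal to $a$.*

*Proof* The implication (i)⇒(ii) is trivial.

(ii)⇒(iii). Suppose that $M=A_1+\dots+A_p$ is not maximal monotone. By Proposition 2, only (6) remains to be shown. We adapt the separation argument of [4, Remark 1].

The closure of the domain of $A_1\times\dots\times A_p$ is convex. If its relative interior met the diagonal of $(\mathbb R^n)^p$, then $M$ would be maximal monotone [12, Theorems 12.41 and 12.43]. Separating the two sets, we find $a_1,\dots,a_p$, not all zero, with

$$\sum_ia_i=0,\qquad \sum_i\langle a_i,x_i\rangle\le0\quad\text{whenever }x_i\in\operatorname{dom}(A_i).$$

Let $x\in\operatorname{dom}(M)$. Taking $x_j=x$ for $j\ne i$ shows that $\langle a_i,x_i-x\rangle\le0$ for all $x_i\in\operatorname{dom}(A_i)$. The maximality of $A_i$ then gives $A_i(x)+\mathbb R_+a_i\subseteq A_i(x)$. Hence $M(x)+\mathbb R_+a_i\subseteq M(x)$ for every $i$. Since $-a_i=\sum_{j\ne i}a_j$, any nonzero $a_i$ satisfies (6).

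(iii)⇒(i). If $M$ is maximal monotone, add the zero operator. Otherwise, (6) and monotonicity force $\langle a,x-y\rangle=0$ for all $x,y\in\operatorname{dom}(M)$. So $\operatorname{dom}(M)$ lies in a hyperplane $H$ orthogonal to $a$. After a translation and an orthogonal change of coordinates, $H=\mathbb R^{n-1}\times\{0\}$. By (6), $M=M_0^\sharp$, where $M_0=\{z:(z,0,0)\in M\}$. The set $M_0$ is a nonempty monotone $F_\sigma$ set with the segment property. Proposition 3 and Theorem 2 give $M=A+N_H$. □

For example, $M_0^\sharp$ is a sum of two maximal monotone operators whenever $M_0$ is an $F_\sigma$ subset of the graph of a strictly monotone map on $\mathbb R^{n-1}$. We note two further consequences.

**Corollary 1** *Suppose that an operator on a reflexive space $E$ is obtained from maximal monotone operators on reflexive spaces by finitely many sums, inversions and compositions $M\mapsto L^*ML$ with bounded linear maps between such spaces. Then it equals $\iota^*A\iota$ for a single maximal monotone operator $A$ on $E\times\mathbb R$.*

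*Proof* By Theorem 2 it suffices to check that the three operations preserve $\sigma$-representability. For inversion this follows from the symmetry of (3). For the other two, write each operand in the form (ii) of Theorem 2. The result then has the form (v). □

**Corollary 2** *A nonempty set $S\subseteq\mathbb R^n$ equals $\{x:0\in A(x)+B(x)\}$ for some maximal monotone $A,B$ if and only if it is closed and convex, or is a convex $F_\sigma$ subset of a hyperplane.*

*Proof* If $A+B$ is maximal monotone, its set of zeros is closed and convex. Otherwise Theorem 3 shows that this set is $F_\sigma$, is convex by the segment property, and lies in a hyperplane by (6) and monotonicity.

Conversely, for a closed convex $S$ take $A=N_S$ and $B=0$. If $S$ is a convex $F_\sigma$ subset of a hyperplane with normal $a$, then $S\times\mathbb Ra$ is a neutral convex $F_\sigma$ set satisfying (6), and Theorem 3 applies. □

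In particular, the set of zeros can be an open segment in $\mathbb R^2$. This answers the question in [1, Remark 3.12].

By Theorem 3, no nonempty compact set is a sum in $\mathbb R^n$, since maximal monotone graphs are unbounded. In infinite dimensions the situation is reversed.

**Theorem 4** *Let $E$ be a separable infinite dimensional Banach space and let $M\subseteq E\times E^*$ be nonempty and norm compact. Then $M$ is a sum of two maximal monotone operators if and only if it is monotone and has the segment property. In that case $M=A+N_D$ with $A$ maximal monotone and $D\subseteq E$ closed and convex.*

*Proof* Necessity follows from Proposition 2. For sufficiency let $V=\{v\in Z:m_M(v)>0\}$. This set is nonempty: as $M$ is bounded, it contains every $(y,y^*)$ for which $\langle y^*,y\rangle=\|y\|^2=\|y^*\|^2$ is large enough.

*Step 1: if $z\notin M$ and $m_M(z)\ge0$, then $q(v-z)<0$ for some $v\in V$.* After a translation we may assume $z=0$, so that $q\ge0$ on $M$. Let $K=\{w\in M:q(w)=0\}$. If $K=\emptyset$, compactness shows that every sufficiently small $v$ with $q(v)<0$ will do. So let $K\ne\emptyset$.

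Suppose that $0$ lies in the closed convex hull of $K$. Then $0$ is the barycenter of a Borel probability measure $\mu$ on the compact set $K$, and

$$\iint q(w-w')\,d\mu(w)\,d\mu(w')=2\int q\,d\mu-[0,0]=0.$$

The integrand is continuous and nonnegative, so the support of $\mu$ is neutral. Its closed convex hull therefore lies in $M$. This gives $0\in M$, a contradiction.

The closed convex hull of $K$ is compact, and the functionals $[d,\cdot]$, $d\in Z$, separate the points of $Z$. Hence there is $d\in Z$ with $[d,w]\le-1$ on $K$. Fix $w_0\in K$ and put $u=w_0+\varepsilon d$. For $w\in K$ we have $[w_0,w]=-q(w_0-w)\le0$. Thus, for small $\varepsilon>0$,

$$[u,w]\le-\varepsilon\ \text{ on }K,\qquad q(u)=\varepsilon[w_0,d]+\varepsilon^2q(d)<0.$$

Now consider $q(\lambda u-w)=q(w)-\lambda[u,w]+\lambda^2q(u)$ for $w\in M$ and $\lambda>0$. Where $[u,w]<-\varepsilon/2$, it is at least $\lambda\varepsilon/2+\lambda^2q(u)$. On the remaining compact part of $M$, the function $q$ is bounded below by a positive constant. So $v=\lambda u$ belongs to $V$ for small $\lambda$, and $q(v)<0$.

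*Step 2: choice of the data.* Bounded subsets of $Z$ are separable and metrizable in the norm × weak\* topology, and each function $q(\cdot-z)$ is continuous on them. Hence Step 1 remains true with $V$ replaced by a fixed nonempty countable subset $V_0$. Let $v_n=(y_n,y_n^*)$, $n\ge1$, be a sequence in $V_0$ which takes every value in $V_0$ infinitely often. Put $R=\max_{w\in M}\|w\|$. Choose successively numbers $\rho_n\ge10$ such that $\rho_{n+1}\ge\rho_n^4$ and

$$\rho_n\,m_M(v_n)\ge\|v_n\|+R+2,\tag{7}$$

$$\rho_k\ge(\|v_n\|+\|v_k\|+1)(\|v_n\|+\|v_k\|+\rho_n^2)\qquad(n<k).\tag{8}$$

Next choose inductively finite dimensional subspaces $E_1\subseteq E_2\subseteq\cdots$ with dense union, together with $u_n^*\in E^*$ and $u_n\in E_{n+1}$, such that

- $y_n\in E_n$, and $\operatorname{dist}(x,E_n)\le\frac12\rho_n^{-3}$ for all $x\in\operatorname{dom}(M)$;
- $\|u_n^*\|=1$, $u_n^*$ vanishes on $E_n$, $\|u_n\|\le2$ and $\langle u_n^*,u_n\rangle=1$.

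This is possible because $\operatorname{dom}(M)$ is compact and $E$ is separable and infinite dimensional. Define

$$D=\{x\in E:|\langle u_n^*,x\rangle|\le\rho_n^{-3}\text{ for all }n\}.$$

If $x\in\operatorname{dom}(M)$ and $y\in E_k$, then $x+\lambda y\in D$ for all sufficiently small $|\lambda|$. By density,

$$N_D(x)=\{0\}\qquad\text{for all }x\in\operatorname{dom}(M).\tag{9}$$

*Step 3: construction of $A$.* Let $h_n=\sum_{k>n}u_k/\rho_k$, so that $\|h_n\|\le3/\rho_{n+1}\le\rho_n^{-3}$. Put

$$p_n=(y_n+h_n,\ y_n^*-\rho_n^2u_n^*).$$

For $z=(x,x^*)\in D\times E^*$ we have

$$\big|q(p_n-z)-q(v_n-z)\big|=\big|\langle y_n^*-x^*,h_n\rangle-\rho_n^2\langle u_n^*,h_n-x\rangle\big|\le\frac{\|v_n\|+\|z\|+2}{\rho_n}.\tag{10}$$

Together with (7), this gives $q(p_n-z)\ge0$ for all $z\in M$.

For $n<k$ let $b=y_n-y_k+h_n-h_k$. Then $\|b\|\le\|v_n\|+\|v_k\|+1$ and $b-u_k/\rho_k\in E_k$, so $\langle u_k^*,b\rangle=1/\rho_k$. By (8),

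$$q(p_n-p_k)=\langle y_n^*-y_k^*-\rho_n^2u_n^*,\,b\rangle+\rho_k\ge0.$$

Thus $M\cup\{p_n:n\ge1\}$ is monotone. Let $A$ be any maximal monotone extension of it.

Suppose that $z\in A\cap(D\times E^*)$ and $z\notin M$. Then $m_M(z)\ge0$, so $q(v-z)<0$ for some $v\in V_0$. By (10), $q(p_n-z)<0$ for all large $n$ with $v_n=v$, which contradicts the monotonicity of $A$. Hence $A\cap(D\times E^*)=M$, and (9) gives $A+N_D=M$. □

*Remark 1* The added dimension in Theorem 2 cannot be omitted in any nonzero space. Let $M=\{0\}\times\{x^*:\|x^*\|<1\}$. It is $\sigma$-representable, with $F$ the indicator function of

$$\{(0,x^*,s):s\ge1,\ \|x^*\|\le1-1/s\}.$$

If $M=A_1+\dots+A_p$ with all $A_i$ maximal monotone, then each $A_i(0)$ would be bounded and weak\* closed. Their sum would be weak\* compact, which the open ball is not. We leave open the description of all sums on a fixed infinite dimensional space, and the question whether Theorem 2 holds without reflexivity.
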